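\documentclass[a4paper,11pt]{article}
\usepackage[a4paper,total={6.5in,10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bb}{\bs{\beta}}
\newcommand{\bg}{\bs{\gamma}}
\newcommand{\bh}{\bs{h}}
\newcommand{\bz}{\bs{z}}
\newcommand{\ba}{\bs{a}}
\newcommand{\bA}{\bs{A}}
\newcommand{\bX}{\bs{X}}
\newcommand{\bS}{\bs{\Sigma}}
\newcommand{\Ln}[2]{\lVert #1\rVert_{L_{#2}}}

\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{Optimal Error Bounds for Tree-Based Aggregation\\ in Time Series Regressions}
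\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The StarTime estimator of Corillon, Smeekes and Wilms (2026) reduces the dimension of a time series regression by fusing lags along a temporal tree. Its error bound rests on a compatibility condition that, as we show, fails whenever an aggregated lag is active. We prove an oracle inequality that does without this condition, for heavy-tailed near-epoch dependent series with possibly growing lag orders. With $N$ regressors, $T$ observations and $s$ active tree nodes, StarTime attains the minimax rate $s\ln(eN/s)/T$ for bounded lag orders, where the earlier bound was polynomial in $N$. For growing lag orders its error can be of exact order $\sqrt{sN}/T$ under the best tuning. Weighting each node by the square root of its number of lags restores the minimax rate, with constants free of the depth and branching of the tree.
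\end{abstract}

\paragraph{JEL-Classification.} C13, C22, C55

\section{Introduction}

Volatility forecasts and GDP nowcasts draw on long histories of frequently sampled predictors. The lag coefficients in such regressions are seldom sparse, but they can often be summarized by a few sums over days, weeks or months. The Heterogeneous Autoregressive (HAR) model of Corsi (2009), for example, describes twenty daily lags by three parameters. An estimator that learns such a structure from the data should pay for the three aggregates and not for the twenty lags.

Corillon, Smeekes and Wilms (2026), henceforth CSW, propose the StarTime estimator for this task. It places the lags at the leaves of a tree and penalizes the $\ell_1$-norm of parameters attached to all nodes. Their Theorem 1 bounds the squared prediction error by a multiple of
\begin{equation}\label{eq:csw}
\frac{s_0\,(N\ln\ln T)^{2/p}}{\rho_0^2\,T}.
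\end{equation}
Here $s_0$ counts the aggregated groups, the data are near-epoch dependent (NED) with more than $2p$ moments, and $\rho_0$ is a compatibility constant for the node parameters. The bound leaves three questions open. The regressor of a node is the sum of the regressors of its children, so it is unclear when $\rho_0$ is positive. The dependence on $N$ is polynomial. Finally, NED is imposed on the stacked vector of lags, which excludes autoregressions of growing order.

Earlier theory does not settle these questions. Yan and Bien (2021) introduce the tree parametrization and prove a slow rate, of order $T^{-1/2}$, for independent errors. Later work treats logical aggregation (Chen et al., 2024), a different penalty without node parameters (Fu et al., 2025), measurement error (Li and Wang, 2026) and nonparametric selection (Manage et al., 2026). Fast rates for time series with polynomial tails are known for the Lasso and the sparse-group Lasso (Wu and Wu, 2016; Babii et al., 2022; Adamek et al., 2023), but they require the penalized parameters to be identified. Closest to our geometry is total variation denoising on a path. There the optimal rate is attained when the jumps are well separated (Guntuboyina et al., 2020; see also Dalalyan et al., 2017; Ortelli and van de Geer, 2018), and a polynomial factor can be lost otherwise (Fan and Guan, 2018).

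In this paper, we address all three questions. We first show that no positive $\rho_0$ exists once an internal node is active. We then prove an oracle inequality with leading constant one whose only design condition concerns the lag coefficients, and which holds whenever the covariance matrix of the lags is well conditioned. For bounded lag orders and $p\ge3$, under the dependence and growth conditions of CSW, it replaces \eqref{eq:csw} by the minimax rate $s_0\ln(eN/s_0)/T$ for the same estimator. For growing lag orders, we exhibit a model with $s$ active nodes in which the best tuned StarTime has error of exact order $\sqrt{sN}/T$. Square-root node weights remove this loss, without any separation between the active nodes. To our knowledge, this is the first proof that the node-parameter penalty attains the minimax rate uniformly over temporal trees.

The main tool is a deterministic inequality, Lemma \ref{lem:decomp}. It shows that the tree penalty behaves like an $\ell_1$-norm around every vector with few active nodes, although the node regressors are exactly collinear. Growing lag orders are handled by a moment bound for quadratic forms in NED series.

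Section \ref{sec:model} sets out the model and the trees, and Section \ref{sec:est} defines the estimators. Section \ref{sec:theory} contains the upper and lower bounds, and Section \ref{sec:concl} lists open problems.

\section{Lag Aggregation in Time Series Regressions}\label{sec:model}

\subsection{The Regression Model}
Time is counted in periods of the highest sampling frequency, and the response is recorded every $m\ge1$ periods. We study
\begin{equation}\label{eq:model}
y_{mt}=\sum_{i=1}^D\sum_{j=1}^{P_i}\beta^{0}_{ij}\,x^{[i]}_{mt-l_{ij}}+\varepsilon_{mt},\qquad t=1,\dots,T,
\end{equation}
with integer lags $0\le l_{i1}<\dots<l_{iP_i}<H$. The model of CSW has $l_{ij}=m+m_i(j-1)$, where $m_i$ is the sampling interval of covariate $i$. Put $N=\sum_iP_i$ and $P=\max_iP_i\le H$. The integers $m$, $D$, $P$ and $H$ may all grow with $T$. In matrix form, $\bs y=\bX\bb^0+\bs\varepsilon$, where $\bX$ has rows $\bs x_t^\top$.

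\subsection{Temporal Trees}
The lags of each covariate are the leaves of a rooted tree. Every internal node has at least two children, and siblings have equally many leaves, as when days form weeks and weeks form months. For a node $u$, let $\ba_u\in\{0,1\}^N$ indicate its leaves and let $n_u$ be their number. Thus $n_u$ at least doubles from child to parent, and there are at most $2N$ nodes. The matrix $\bA$ has the columns $\ba_u$. For an integer $1\le s\le N$, the coefficient vectors with at most $s$ active nodes form the set
\[
\mathcal B(s)=\{\bA\bg:\|\bg\|_0\le s\}.
\]
Any representation may be used, and active nodes may be nested. The sparsity assumption of CSW therefore implies $\bb^0\in\mathcal B(s_0)$.

\begin{example}[HAR Model]
On the tree with twenty days, four weeks and one month, the HAR coefficients lie in $\mathcal B(3)$. The active nodes are the latest day, the latest week and the root. A representation by disjoint nodes needs eight of them.
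\end{example}

\section{Tree-Based Aggregation with Node Weights}\label{sec:est}
For $\theta\in\{0,1/2\}$, let $(\hat\bb,\hat\bg)$ be any solution of
\begin{equation}\label{eq:est}
\min_{\bb,\bg}\Big\{\frac1{2T}\|\bs y-\bX\bb\|_2^2+\lambda_1\sum_un_u^\theta|\gamma_u|+\lambda_2\|\bb\|_1\ \text{ s.t. }\ \bb=\bA\bg\Big\}.
\end{equation}
The choice $\theta=0$ is the (Simple) StarTime estimator of CSW. We call $\theta=1/2$ \emph{weighted StarTime}. Node weights are a familiar device (see Yan and Bien, 2021), and these ones amount to the usual Lasso standardization, because a sum of $n_u$ weakly dependent lags has scale $\sqrt{n_u}$. In the algorithm of CSW they only change the thresholds in the update of $\bg$.

Minimizing over $\bg$ first shows that $\hat\bb$ is a least squares estimator with penalty $\lambda_1\Omega(\bb)+\lambda_2\|\bb\|_1$, where $\Omega$ is the norm
\[
\Omega(\bb)=\min\Big\{\sum_un_u^\theta|\gamma_u|:\bA\bg=\bb\Big\}.
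\]
The node parameters are not identified. We measure their error by $\Omega(\hat\bb-\bb^0)$, which is the weighted $\ell_1$-distance from $\hat\bg$ to the set of representations of $\bb^0$.

\section{Theoretical Properties}\label{sec:theory}

Theorem \ref{thm:oracle} gives an oracle inequality on two events, and Theorem \ref{thm:prob} bounds their probabilities. Corollary \ref{cor:rates} records the resulting rates, and Theorem \ref{thm:lower} gives lower bounds. The lemmas are in Appendix \ref{app:lemmas} and the main proofs in Appendix \ref{app:proofs}.

We write $\|\cdot\|_r$ for the $\ell_r$-norm of the entries of a vector or array, $\Ln{Y}{r}=(\E|Y|^r)^{1/r}$ and $x_+=\max(x,0)$. For $\bz\in\mathbb R^N$, let $\bz(u)=\ba_u^\top\bz$. Put $\bs g=\bX^\top\bs\varepsilon/T$, $\hat\bS=\bX^\top\bX/T$ and $\bS=\E\hat\bS$. Unless stated otherwise, the generic constant $C$ depends only on the constants in the following assumption.

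\begin{assumption}[Dependence]\label{ass:ned}
There are constants $\bar p>p>2$ and $d>1$, a process $\{\bs\zeta_\tau\}_{\tau\in\mathbb Z}$ with natural filtration $\{\F_\tau\}$, and series $\xi^{[1]},\dots,\xi^{[D]}$ such that, for all $i$, $t$, $\tau$ and $k\ge0$:
\begin{enumerate}[label=(\roman*)]
\item The strong mixing coefficients of $\{\bs\zeta_\tau\}$ satisfy $\alpha_k^{1/p-1/\bar p}\le C(1+k)^{-d}$.
\item Each $\xi\in\{\xi^{[1]},\dots,\xi^{[D]},\varepsilon\}$ is adapted and has mean zero. With $\xi^{(k)}_\tau=\E(\xi_\tau|\bs\zeta_{\tau-k},\dots,\bs\zeta_{\tau+k})$,
\[
\Ln{\xi_\tau}{2\bar p}\le C,\qquad \Ln{\xi_\tau-\xi_\tau^{(k)}}{2p}\le C(1+k)^{-d}.
\]
\item $\E[\bs x_t\varepsilon_{mt}]=\bs0$, and $x^{[i]}_\tau=\sum_{j\ge0}\pi_j^{[i]}\xi^{[i]}_{\tau-j}$ with $\sum_{j\ge k}|\pi_j^{[i]}|\le C(1+k/H)^{-d}$.
\end{enumerate}
\end{assumption}

Parts (i) and (ii) are the conditions that CSW take from Adamek et al. (2023). Their $\tilde m$ is our $p$, and their requirement of size $-1$ or faster means decay with an exponent $d>1$. The difference is that we impose the conditions on the underlying series. For fixed $m$ and $H$, their assumption implies ours: take $\xi^{[i]}=x^{[i]}$, set each series to zero at unused dates, and let $\bs\zeta_\tau$ be their mixing process at date $\lceil(\tau+H)/m\rceil$. Their assumption does not let the lags reach back over a growing number of response periods. Indeed, an observation that enters both $\bs x_t$ and $\bs x_{t+k}$ is known at date $t$, whereas uniform NED makes all coordinates of $\bs x_{t+k}$ unpredictable as $k\to\infty$.

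We turn to the design. For a node set $S$, let $\bg_S$ equal $\bg$ on $S$ and zero elsewhere, and put $|\bg|_*=\|\bA\bg\|_1+\|\bg\|_1$. Assumption 3 of CSW asks, for the active set $S_0$, that some $\rho>0$ satisfies
\begin{equation}\label{eq:compat}
\rho^2|\bg_{S_0}|_*^2\le s_0\,\bg^\top\bA^\top\bS\bA\bg\quad\text{whenever}\quad|\bg_{S_0^c}|_*\le3|\bg_{S_0}|_*.
\end{equation}

\begin{proposition}\label{prop:fail}
If $S_0$ contains an internal node, or a leaf whose parent has at most five children, then \eqref{eq:compat} fails for every $\bS$ and every $\rho>0$.
\end{proposition}

No node in the simulations and applications of CSW has more than five children. We therefore replace \eqref{eq:compat} by a condition on the lag coefficients.

\begin{assumption}[Restricted Eigenvalue]\label{ass:re}
There is a $\kappa>0$ such that $\bh^\top\bS\bh\ge\kappa\|\bh\|_2^2$ on the cone $\mathcal K=\{\bh\in\mathbb R^N:\Omega(\bh)\le2660\sqrt s\,\|\bh\|_2\}$.
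\end{assumption}

If $\bS$ is nonsingular, its smallest eigenvalue is a valid $\kappa$ for every tree and every $s$. We have not optimized any numerical constant. The two events that we need are
\begin{align*}
\mathcal J&=\Big\{\min_{\|\bs f\|_\infty\le\lambda_2}\ \sum_u\frac1{n_u}\Big(|\bs g(u)-\bs f(u)|-\frac{\lambda_1n_u^\theta}{490}\Big)_+^2\le\lambda_1^2s\Big\},\\
\mathcal C&=\big\{\bh^\top\hat\bS\bh\ge\tfrac\kappa2\|\bh\|_2^2\text{ for all }\bh\in\mathcal K\big\}.
\end{align*}
The event $\mathcal J$ contains the event $\{\|\bs g\|_\infty\le\lambda_2/2\}$ on which CSW work. It also lets some scores exceed the penalty level, as in the Lasso analyses of Sun and Zhang (2013) and Bellec et al. (2018).

Call $\bb$ \emph{admissible} if $\bb\in\mathcal B(s)$ and $\lambda_2^2\|\bb\|_0\le\lambda_1^2s$. All of $\mathcal B(s)$ is admissible if $\lambda_2\le\lambda_1/\sqrt P$. If $\lambda_1=\lambda_2$, every $\bb$ with $\|\bb\|_0\le s$ is admissible.

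\begin{theorem}\label{thm:oracle}
Let $\theta\in\{0,1/2\}$, $\lambda_1>0$ and $\lambda_2\ge0$. On $\mathcal J\cap\mathcal C$, every admissible $\bb$ satisfies
\begin{equation}\label{eq:oracle}
\frac1T\|\bX(\hat\bb-\bb^0)\|_2^2+\frac{\lambda_1}{70}\Omega(\hat\bb-\bb)\le\frac1T\|\bX(\bb-\bb^0)\|_2^2+\frac{722\lambda_1^2s}{\kappa}.
\end{equation}
If $\bb^0$ is admissible, then also $\|\hat\bb-\bb^0\|_2\le38\lambda_1\sqrt s/\kappa$.
\end{theorem}

Theorem \ref{thm:oracle} is deterministic and holds for any matrix $\bX$. Since \eqref{eq:oracle} puts no restriction on $\bb^0$, it covers smooth lag profiles that the tree can only approximate.

To state the probability bounds, let $\bar s=s$ if $\theta=1/2$ and $\bar s=\min\{sP,\sqrt{sN}\}$ if $\theta=0$. Define
\begin{gather*}
\Psi(\ell)=\sum_u\min\Big\{1,\Big(\frac{n_u^{1/2-\theta}}{\ell}\Big)^{p-2}\Big\},\qquad
\Delta=\min_{2\le r\le p}\frac{\bar s^{\,1-2/r}}{\sqrt T}\Big(\sum_un_u^{r/4}\Big)^{2/r},\\
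\frac1\mu=\max\Big\{\frac4p,\frac2{p-2}\Big\}+\frac{2}{p(2d-1)}.
\end{gather*}

\begin{theorem}\label{thm:prob}
Let Assumption \ref{ass:ned} hold. There is a $C_0$, depending only on the constants in that assumption, such that the following hold for $\eta\in(0,1)$, $\ell>0$, $\lambda_1=C_0\ell/\sqrt T$ and $\lambda_2\ge0$.
\begin{enumerate}[label=(\roman*)]
\item If $\ell^2\ge P^{1-2\theta}\ln(eN/(\eta s))$, then $\Prob(\mathcal J^c)\le\eta+CN(H/T)^\mu$.
\item If $\Psi(\ell)\le\eta s\ell^2$, then $\Prob(\mathcal J^c)\le\eta$.
\item Under Assumption \ref{ass:re}, $\Prob(\mathcal C^c)\le C\Delta^2/\kappa^2$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:rates}
Let Assumptions \ref{ass:ned} and \ref{ass:re} hold with fixed constants, let $\Delta\to0$ and $\bb^0\in\mathcal B(s)$, and fix $\eta\in(0,1)$. In each case below there is a $\lambda_1$ of order $\sqrt{r_T/s}$ such that, if $\lambda_2^2\|\bb^0\|_0\le\lambda_1^2s$, then with probability at least $1-\eta-o(1)$,
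\[
\frac1T\|\bX(\hat\bb-\bb^0)\|_2^2+\|\hat\bb-\bb^0\|_2^2+\frac1s\Omega(\hat\bb-\bb^0)^2\le Cr_T.
\]
\begin{enumerate}[label=(\roman*)]
\item $r_T=s\ln(eN/s)/T$, if $HN^{1/\mu}=o(T)$ and either $\theta=1/2$ or $P$ is bounded.
\item $r_T=s(N/s)^{2/p}/T$, if either $\theta=1/2$ or $P$ is bounded.
\item $r_T=\sqrt{sN}/T$, if $\theta=0$ and $p>4$.
\end{enumerate}
Here $C$ also depends on $\kappa$ and $\eta$, and for $\theta=0$ in (i) and (ii) on the bound for $P$.
\end{corollary}

In case (i), the choice $\ell^2=P^{1-2\theta}\ln(eN/\eta)$ needs no knowledge of $s$ and gives the rate $s\ln(eN)/T$.

\begin{remark}
To compare with \eqref{eq:csw}, fix $m$ and $H$ and take $\theta=0$, $\lambda_1=\lambda_2$ and $s=\|\bb^0\|_0$, so that $s_0\le s\le Ps_0$. The proof of CSW uses a growth condition (see the proof of their Lemma 6), which implies $s_0N^{2/d+2/(p-1)}=o(\sqrt T)$. It follows that $\Delta=O(s_0N^{2/p}/\sqrt T)\to0$. Case (ii) then improves the order of \eqref{eq:csw} by the factor $s_0^{2/p}$ for every $p>2$. If $p\ge3$, then $1/\mu\le4/d+4/(p-1)$, so case (i) applies as well. The factor $N^{2/p}$ in \eqref{eq:csw} then becomes $\ln(eN/s_0)$, with no additional moment, dependence or growth condition.
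\end{remark}

\begin{example}[AR Models of Growing Order]
Let $y_t=\sum_{j\le P}\beta_j^0y_{t-j}+\varepsilon_t$ with $\|\bb^0\|_1\le\varrho<1$. Suppose that the errors are serially uncorrelated with variance $\sigma^2>0$ and satisfy Assumption \ref{ass:ned}(i)--(ii) with $p\ge4$. Expanding the inverse lag polynomial in a geometric series gives $\sum_{j\ge k}|\pi_j|\le\varrho^{k/P}/(1-\varrho)$, so part (iii) holds with $H=P+1$. The spectral density is at least $\sigma^2/(8\pi)$, so we may take $\kappa=\sigma^2/4$. With $\theta=1/2$ and $r=4$, we have $\Delta^2\le CsP\ln(eP)/T$. Weighted StarTime therefore has error $s\ln(eP/s)/T$ when $P^{1+1/\mu}+sP\ln(eP)=o(T)$. This includes HAR models with growing windows.
\end{example}

The last result shows that the rates in cases (i) and (iii) cannot be improved in general.

\begin{theorem}\label{thm:lower}
Let all $x_\tau^{[i]}$ and $\varepsilon_\tau$ be independent standard normal, so that $\bS=\bs I$. Let $m$ be arbitrary, $N\to\infty$ and $2\le s\le N/4$.
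\begin{enumerate}[label=(\roman*)]
\item For any trees and large $N$, every estimator $\tilde\bb$ satisfies
\[
\sup_{\bb^0\in\mathcal B(s)}\Prob\Big(\|\tilde\bb-\bb^0\|_2^2\ge\frac{s\ln(N/s)}{160T}\Big)\ge\frac12.
\]
\item Let $D=1$, let the tree be binary and let $N^2=o(T)$. There is a $\bb^0\in\mathcal B(s)$ with $\|\bb^0\|_2\le2$ such that, with probability tending to one, all solutions of \eqref{eq:est} with $\theta=0$ satisfy
\[
\frac2T\|\bX(\hat\bb-\bb^0)\|_2^2\ge\|\hat\bb-\bb^0\|_2^2\ge\frac{\sqrt{(s-1)N}}{512T}
\]
simultaneously for all $\lambda_1,\lambda_2\ge0$.
\end{enumerate}
\end{theorem}

With the lags $1,\dots,N$, the design in part (ii) meets all conditions of Corollary \ref{cor:rates}: take $p=8$, $d=2$ and $r=2$. In this design the best tuned StarTime has error of order $\sqrt{sN}/T$, even if tuning is data-driven, while weighted StarTime attains $s\ln(eN/s)/T$. Part (ii) is a tree analogue, free of logarithmic factors, of the lower bound of Fan and Guan (2018) for total variation denoising on a path.

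\section{Conclusion}\label{sec:concl}
Exact collinearity between a node and its children does not prevent fast rates for tree-based aggregation. StarTime is minimax optimal for bounded lag orders and can lose a polynomial factor for growing ones. With square-root weights it remains optimal over trees of any depth and branching, within the growth conditions of Corollary \ref{cor:rates}.

We do not claim that these growth conditions are optimal. As in CSW, the penalty level involves unknown constants, and the theory does not cover tuning by information criteria or refitting after selection. Long memory and unbalanced trees are also left open. The gain from weighting at the lag orders used in practice remains to be assessed numerically.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Adamek, R., Smeekes, S. and Wilms, I. (2023). Lasso inference for high-dimensional time series. \emph{Journal of Econometrics} 235, 1114--1143.

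Babii, A., Ghysels, E. and Striaukas, J. (2022). Machine learning time series regressions with an application to nowcasting. \emph{Journal of Business \& Economic Statistics} 40, 1094--1106.

Bellec, P. C., Lecu\'e, G. and Tsybakov, A. B. (2018). Slope meets Lasso: improved oracle bounds and optimality. \emph{Annals of Statistics} 46, 3603--3642.

Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. \emph{Annals of Applied Probability} 18, 1848--1869.

Chen, J., Aseltine, R. H., Wang, F. and Chen, K. (2024). Tree-guided rare feature selection and logic aggregation with electronic health records data. \emph{Journal of the American Statistical Association} 119.

Corillon, M., Smeekes, S. and Wilms, I. (2026). Sparse tree-based aggregation for time series regressions. arXiv:2606.03665.

Corsi, F. (2009). A simple approximate long-memory model of realized volatility. \emph{Journal of Financial Econometrics} 7, 174--196.

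Dalalyan, A. S., Hebiri, M. and Lederer, J. (2017). On the prediction performance of the Lasso. \emph{Bernoulli} 23, 552--581.

Fan, Z. and Guan, L. (2018). Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs. \emph{Annals of Statistics} 46, 3217--3245.

Fu, J., Molstad, A. J. and Zou, H. (2025). A direct approach to tree-guided feature aggregation for high-dimensional regression. Preprint.

Guntuboyina, A., Lieu, D., Chatterjee, S. and Sen, B. (2020). Adaptive risk bounds in univariate total variation denoising and trend filtering. \emph{Annals of Statistics} 48, 205--229.

Koltchinskii, V., Lounici, K. and Tsybakov, A. B. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. \emph{Annals of Statistics} 39, 2302--2329.

Lecu\'e, G. and Mendelson, S. (2018). Regularization and the small-ball method I: sparse recovery. \emph{Annals of Statistics} 46, 611--641.

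Li, Z. and Wang, T. (2026). Tree-aggregated compositional regression under measurement error. arXiv:2605.15469.

Liu, W. and Wu, W. B. (2010). Asymptotics of spectral density estimates. \emph{Econometric Theory} 26, 1218--1245.

Manage, S., Wang, Y. S. and Wells, M. T. (2026). Nonparametric regression via tree-guided feature aggregation. arXiv:2605.26653.

Massart, P. (2007). \emph{Concentration Inequalities and Model Selection}. Springer.

McLeish, D. L. (1975). A maximal inequality and dependent strong laws. \emph{Annals of Probability} 3, 829--839.

Ortelli, F. and van de Geer, S. (2018). On the total variation regularized estimator over a class of tree graphs. \emph{Electronic Journal of Statistics} 12, 4517--4570.

Peligrad, M., Utev, S. and Wu, W. B. (2007). A maximal $L_p$-inequality for stationary sequences and its applications. \emph{Proceedings of the American Mathematical Society} 135, 541--550.

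Sun, T. and Zhang, C.-H. (2013). Sparse matrix inversion with scaled Lasso. \emph{Journal of Machine Learning Research} 14, 3385--3418.

Wu, W. B. and Wu, Y. N. (2016). Performance bounds for parameter estimates of high-dimensional linear models with correlated errors. \emph{Electronic Journal of Statistics} 10, 352--379.

Yan, X. and Bien, J. (2021). Rare feature selection in high dimensions. \emph{Journal of the American Statistical Association} 116, 887--900.
\par\endgroup

\appendix
\section{Theory}
\subsection{Preliminary Results}\label{app:lemmas}

The first three lemmas are deterministic. The dual norm of $\Omega$ is $\Omega^*(\bz)=\max_u|\bz(u)|/n_u^\theta$. We follow the general strategy of exhibiting a large subdifferential (see Lecu\'e and Mendelson, 2018). Projections onto active columns are used by Dalalyan et al. (2017) and Ortelli and van de Geer (2018). Our step is to enlarge the active set so that the projection contracts at all remaining nodes.

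\begin{lemma}[Contracting Projection]\label{lem:proj}
Let $S$ be a set of at most $s$ nodes and let $q=2\sqrt2/3$. There is a set $\bar S\supseteq S$ such that the orthogonal projection $\Pi$ onto $\operatorname{span}\{\ba_u:u\in\bar S\}$ satisfies, whenever $\Omega^*(\bz)\le1$,
\[
|(\Pi\bz)(w)|\le q\,n_w^\theta\ \text{ for all }w\notin\bar S,\qquad\|\Pi\bz\|_2^2\le200s.
\]
\end{lemma}

\begin{proof}
\emph{Construction.} Let $U$ consist of $S$ and all its ancestors. For a node set $V$, put $\sigma(V)=\sum_{u\in V}n_u^{2\theta-1}$. If $\theta=0$, let $S_1=U$. Since sizes double along each path, $\sigma(S_1)\le2s$.

If $\theta=1/2$, call a node a fork if it has at least two children in $U$. Mark the nodes of $S$, the roots in $U$, the forks, and the children of forks that lie in $U$. The terminal nodes of the forest $U$ belong to $S$. So $U$ has at most $s$ roots, $s$ forks and $2s$ children of forks, and at most $5s$ nodes are marked. Each unmarked node of $U$ has exactly one child in $U$. These nodes therefore form maximal chains between two marked nodes, and different chains end above different marked nodes. Let $S_1$ consist of the marked nodes and the chains with at most two nodes. Then $\sigma(S_1)=|S_1|\le15s$.

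In both cases, let $u\in S_1$ have $K_u$ children, of which $j_u$ are in $S_1$. If $j_u\ge1$, then all children of $u$ in $U$ belong to $S_1$. Form $\bar S$ by adding to $S_1$ all children of every $u\in S_1$ with $K_u\le4j_u$. The added nodes lie outside $U$. Since siblings have equal size, $\sigma(\bar S)\le4\sigma(S_1)\le60s$.

\emph{Cells.} For $u\in\bar S$, let the cell $I_u$ consist of the leaves of $u$ that belong to no strict descendant of $u$ in $\bar S$. The cells are disjoint, and their indicators span the range of $\Pi$. Hence $\Pi\bz$ vanishes on trees that do not meet $S$, and on a nonempty cell $I_u$ it equals the average $c_u$ of $\bz$ over $I_u$. In a tree that meets $S$, each $w\notin\bar S$ has a nearest ancestor $u\in\bar S$. If all leaves of $w$ are in $I_u$, then
\begin{equation}\label{eq:incell}
|(\Pi\bz)(w)|/n_w^\theta=|c_u|\,n_w^{1-\theta}.
\end{equation}
An internal node with all children in $\bar S$ has an empty cell and is the nearest ancestor of no such $w$. Every other $u\in\bar S$ is of one of three types.

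(a) \emph{No child of $u$ is in $U$.} Then $I_u$ contains all leaves of $u$ and $|c_u|\le n_u^{\theta-1}$. The ratio \eqref{eq:incell} is at most $2^{\theta-1}\le q$, and $|I_u|c_u^2\le n_u^{2\theta-1}$.

(b) \emph{$u\in S_1$ and $1\le j_u<K_u/4$.} Write $j=j_u$, $K=K_u\ge5$ and $n=n_u/K$. The cell consists of the leaves of the other $K-j$ children, and the sum of $\bz$ over it is at most $n_u^\theta+jn^\theta$ in absolute value. As $n_w\le n$, the ratio \eqref{eq:incell} is at most
\[
\frac{\sqrt K+j}{K-j}\le\frac{5^{-1/2}+1/4}{3/4}<q.
\]
Moreover, $|I_u|c_u^2\le(n_u^\theta+jn^\theta)^2/(3n_u/4)\le\frac83n_u^{2\theta-1}+\frac23jn^{2\theta-1}$.

(c) \emph{$u\in S_1$, $j_u=0$ and $u$ has a child in $U$.} Then $\theta=1/2$, $u$ is not a fork, and a chain of at least three nodes separates $u$ from the next node $v\in S_1$ below it. Thus $n_v\le n_u/16$, and $I_u$ consists of the leaves of $u$ that are not leaves of $v$. It follows that
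\[
|c_u|\le\frac{\sqrt{n_u}+\sqrt{n_v}}{n_u-n_v}\le\frac4{3\sqrt{n_u}},\qquad
|I_u|c_u^2\le\frac{\sqrt{n_u}+\sqrt{n_v}}{\sqrt{n_u}-\sqrt{n_v}}\le\frac53.
\]
For $w$ off the chain, \eqref{eq:incell} is at most $\frac43\cdot2^{-1/2}=q$. For $w$ on the chain, write $n_w=tn_u+(1-t)n_v$ with $t\in(0,1)$. Then $(\Pi\bz)(w)=t\bz(u)+(1-t)\bz(v)$. With $x=\sqrt{n_w/n_u}$ and $y=\sqrt{n_v/n_w}$,
\[
|(\Pi\bz)(w)|\le t\sqrt{n_u}+(1-t)\sqrt{n_v}=\frac{n_w+\sqrt{n_un_v}}{\sqrt{n_u}+\sqrt{n_v}}=\sqrt{n_w}\,\frac{x+y}{1+xy}\le q\sqrt{n_w},
\]
because the last fraction increases in $x$ and $y$, which are at most $2^{-1/2}$.

Summing over the cells gives $\|\Pi\bz\|_2^2\le(\frac83+\frac23)\sigma(\bar S)\le200s$.
\end{proof}

\begin{lemma}[Approximate Decomposability]\label{lem:decomp}
For all $\bb\in\mathcal B(s)$ and $\bh\in\mathbb R^N$,
\[
\Omega(\bb+\bh)\ge\Omega(\bb)+\tfrac1{35}\Omega(\bh)-16\sqrt s\,\|\bh\|_2.
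\]
\end{lemma}

\begin{proof}
Let $\bb\in\operatorname{span}\{\ba_u:u\in S\}$ with $|S|\le s$, and take $\bar S$ and $\Pi$ from Lemma \ref{lem:proj}. Choose $\bz^0,\bz^1$ in the unit ball of $\Omega^*$ with $\bb^\top\bz^0=\Omega(\bb)$ and $\bh^\top\bz^1=\Omega(\bh)$. Put
\[
\bz=\bz^1/35+\Pi(\bz^0-\bz^1/35).
\]
For $u\in\bar S$ we have $\bz(u)=\bz^0(u)$, so $\bb^\top\bz=\Omega(\bb)$. For $u\notin\bar S$ we have $|\bz(u)|\le n_u^\theta(1+36q)/35\le n_u^\theta$. Hence $\Omega^*(\bz)\le1$, and
\[
\Omega(\bb+\bh)\ge(\bb+\bh)^\top\bz\ge\Omega(\bb)+\tfrac1{35}\Omega(\bh)-\tfrac{36}{35}\sqrt{200s}\,\|\bh\|_2.\qedhere
\]
\end{proof}

\begin{lemma}[Haar Representation]\label{lem:haar}
Every $\bh\in\mathbb R^N$ can be written as $\bh=\bA\bg$ with $\sum_un_u\gamma_u^2=\|\bh\|_2^2$ and $\sum_un_u^\theta|\gamma_u|\le7\Omega(\bh)$.
\end{lemma}

\begin{proof}
Let $\bar h_u=\bh(u)/n_u$. Put $\gamma_u=\bar h_u$ for a root and $\gamma_u=\bar h_u-\bar h_{\mathrm{parent}(u)}$ otherwise. Then $\bh=\bA\bg$ by telescoping. For an internal node $u$ with children $v$, we have $\sum_vn_v\bar h_v^2=n_u\bar h_u^2+\sum_vn_v\gamma_v^2$. Summing over $u$ proves the identity.

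Since $\bg$ is linear in $\bh$, the inequality follows once we bound $\sum_un_u^\theta|\gamma_u|$ by $7n_v^\theta$ for $\bh=\ba_v$. In that case $\bg$ is supported on the path from $v$ to its root and on the siblings of the nodes on this path. A node $w$ on the path and its siblings together contribute at most $2n_vn_w^{\theta-1}$. The total is at most $2n_v^\theta\sum_{k\ge0}2^{-k/2}\le7n_v^\theta$.
\end{proof}

The stochastic lemmas use three known inequalities. Write $r_*=\min(r,2)$. First, if $Y$ is a function of $\{\bs\zeta_{\tau'}:\tau'\ge\tau+k\}$ and $1\le r\le\bar r$, then (McLeish, 1975, Lemma 2.1)
\begin{equation}\label{eq:mix}
\Ln{\E(Y|\F_\tau)-\E Y}{r}\le6\alpha_k^{1/r-1/\bar r}\Ln{Y}{\bar r}.
\end{equation}
Second, for martingale differences $Z_l$ and $r>1$, Burkholder's inequality gives
\begin{equation}\label{eq:burk}
\Ln{\textstyle\sum_lZ_l}{r}\le C_r\big(\textstyle\sum_l\Ln{Z_l}{r}^{r_*}\big)^{1/r_*}.
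\end{equation}
Third, if the $Z_l$ are square integrable and $x,y>0$, then (Bercu and Touati, 2008, Theorem 2.1)
\begin{equation}\label{eq:bt}
\Prob\big(|\textstyle\sum_lZ_l|\ge x,\ \sum_l\{Z_l^2+\E(Z_l^2|\text{past})\}\le y\big)\le2e^{-x^2/(2y)}.
\end{equation}
The next lemma is a variant of inequalities of McLeish (1975) and Peligrad et al. (2007).

\begin{lemma}[Mixingale Sums]\label{lem:mixingale}
Let $r>1$ and $a>1/2$. Let finitely many $Y_t$ be adapted to a filtration $\{\G_t\}_{t\in\mathbb Z}$, with $\Ln{\E(Y_t|\G_{t-k})}{r}\le c_t(1+k)^{-a}$ for all $k\ge0$. Then $\Ln{\sum_tY_t}{r}\le C_{r,a}(\sum_tc_t^{r_*})^{1/r_*}$.
\end{lemma}

\begin{proof}
In $L_r$ we have $Y_t=\sum_{j\ge0}Z_{t,j}$, where $Z_{t,j}=\E(Y_t|\G_{t+1-2^j})-\E(Y_t|\G_{t+1-2^{j+1}})$ has norm at most $2c_t2^{-ja}$. For fixed $j$, these variables are martingale differences along each residue class of $t$ modulo $2^j$. Apply \eqref{eq:burk} within the classes and H\"older's inequality across them. This gives $\Ln{\sum_tZ_{t,j}}{r}\le2C_r2^{j(1-1/r_*-a)}(\sum_tc_t^{r_*})^{1/r_*}$, which is summable in $j$.
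\end{proof}

Bounds of the following type are known under functional dependence (Liu and Wu, 2010). We need one under Assumption \ref{ass:ned}.

\begin{lemma}[Quadratic Forms]\label{lem:quad}
Let $\xi$ and $\xi'$ be two series, possibly equal, from Assumption \ref{ass:ned}(ii). For every absolutely summable array $\bs c$,
\[
\Big\|\sum_{t,\tau}c_{t\tau}\big(\xi'_t\xi_\tau-\E\xi'_t\xi_\tau\big)\Big\|_{L_p}\le C\|\bs c\|_2.
\]
\end{lemma}

\begin{proof}
By approximation we may take $\bs c$ finitely supported. Replacing $\xi_\tau$ by $\xi_\tau^{(\lfloor k/2\rfloor)}$ and using \eqref{eq:mix} with exponents $2p$ and $2\bar p$ gives
\begin{equation}\label{eq:single}
\Ln{\E(\xi_\tau|\F_{\tau-k})}{2p}\le C(1+k)^{-d/2},
\end{equation}
and likewise for $\xi'$. Since $d>1$, Lemma \ref{lem:mixingale} yields
\begin{equation}\label{eq:linear}
\Ln{\textstyle\sum_\tau b_\tau\xi_\tau}{2p}\le C\|\bs b\|_2.
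\end{equation}
Split $\bs c$ into two triangular parts. By symmetry it suffices to treat the part with $\tau\le t$. Let $Y_t$ be the centered version of $\xi'_t\sum_{\tau\le t}c_{t\tau}\xi_\tau$, and let $c_t^2=\sum_\tau c_{t\tau}^2$. By Lemma \ref{lem:mixingale}, it is enough to prove
\[
\Ln{\E(Y_t|\F_{t-k})}{p}\le Cc_t(1+k)^{-d/2}.
\]
For $k<3$ this follows from \eqref{eq:linear} and H\"older's inequality. For $k\ge3$, put $l=\lfloor k/3\rfloor$ and split the sum at $\tau=t-l$.

The variable $V=\sum_{\tau\le t-l}c_{t\tau}\xi_\tau$ is $\F_{t-l}$-measurable. By \eqref{eq:single} and \eqref{eq:linear}, $\Ln{\E(\xi'_tV|\F_{t-l})}{p}\le Cc_tl^{-d/2}$. The same bound then holds for $\E(\xi'_tV|\F_{t-k})$ and for $\E\xi'_tV$.

For $t-l<\tau\le t$, the product $\xi'_t\xi_\tau$ is within $Cl^{-d}$ of $\xi_t^{\prime(l)}\xi_\tau^{(l)}$ in $L_p$. The latter is bounded in $L_{\bar p}$ and depends only on shocks after date $t-2l$. By \eqref{eq:mix}, $\Ln{\E(\xi'_t\xi_\tau|\F_{t-k})-\E\xi'_t\xi_\tau}{p}\le Cl^{-d}$. By the Cauchy--Schwarz inequality, these $l$ terms contribute at most $Cc_tl^{1/2-d}\le Cc_tl^{-d/2}$.
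\end{proof}

For a node $u$ in the tree of covariate $i$, write $\xi=\xi^{[i]}$. Its normalized regressor and score are
\[
U_{u,t}=\frac{\bs x_t(u)}{\sqrt{n_u}}=\sum_{k\ge0}w_k\xi_{mt-k},\qquad
G_u=\sqrt{\frac T{n_u}}\,\bs g(u)=\frac1{\sqrt T}\sum_{t=1}^T\varepsilon_{mt}U_{u,t}.
\]
Here $\bs w$ is the convolution of $\pi^{[i]}$ with a unit vector that has $n_u$ nonzero entries, all at positions below $H$. Young's inequality and Assumption \ref{ass:ned}(iii) give, for $K\ge0$,
\begin{equation}\label{eq:w}
\|\bs w\|_2\le C,\qquad\|\bs w\|_1\le C\sqrt{n_u}\le C\sqrt H,\qquad\Big(\sum_{k>K}w_k^2\Big)^{1/2}\le C\Big(\frac H{1+K}\Big)^d.
\end{equation}

\begin{lemma}[Concentration]\label{lem:conc}
Under Assumption \ref{ass:ned}, $\Ln{G_u}{p}\le C$ for every node $u$. If $H\le T$, there are also an event $\mathcal E_u$ and a decomposition $G_u=G_u'+G_u''$ such that
\[
\Prob(\mathcal E_u^c)+\E|G_u''|^p\le C(H/T)^\mu,\qquad\Prob(|G_u'|>x,\ \mathcal E_u)\le4e^{-x^2/C}\quad\text{for all }x>0.
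\]
\end{lemma}

\begin{proof}
The first claim follows from Lemma \ref{lem:quad}, \eqref{eq:w} and $\E\varepsilon_{mt}U_{u,t}=0$.

\emph{Blocks.} Fix an integer $b$ with $H\le b\le T$, and put $\delta=(H/b)^{d-1/2}\le1$ and $L=\lceil T/b\rceil\le2T/b$. For $l=1,\dots,L$, let $T_l=\{t\le T:(l-1)b<t\le lb\}$ and $B_l=b^{-1/2}\sum_{t\in T_l}\varepsilon_{mt}U_{u,t}$. The $B_l$ are centered and adapted to $\G_l=\F_{mlb}$, and $\Ln{B_l}{p}\le C$ by Lemma \ref{lem:quad}.

For $j\ge1$, put $K=\lfloor jb/3\rfloor$ and let $\tilde B_l$ be the centered version of
\[
b^{-1/2}\sum_{t\in T_l}\sum_{k\le K}w_k\,\varepsilon_{mt}^{(K)}\xi_{mt-k}^{(K)}.
\]
In $B_l-\tilde B_l$, bound the terms with $k>K$ by Lemma \ref{lem:quad} and the others by Minkowski's inequality. With \eqref{eq:w} and $\sqrt{bH}\,b^{-d}\le\delta$, this gives
\[
\Ln{B_l-\tilde B_l}{p}\le C\Big(\frac H{jb}\Big)^d+C\sqrt{bH}\,(jb)^{-d}\le C\delta j^{-d},\qquad\Ln{\tilde B_l}{\bar p}\le C\sqrt{bH}.
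\]
In particular, $\Ln{B_l^2-\tilde B_l^2}{p/2}\le C\delta j^{-d}$. The variable $\tilde B_l$ depends only on shocks after date $m(l-1)b-2K$, which is at least $jb/3$ periods after $m(l-1-j)b$. Apply \eqref{eq:mix} to $\tilde B_l$ with exponents $(p,\bar p)$ and to $\tilde B_l^2$ with exponents $(p/2,\bar p/2)$. The resulting bounds are $C\delta j^{-d}$ and $C(\delta j^{-d})^2$. Hence
\begin{equation}\label{eq:block}
\Ln{\E(B_l|\G_{l-1-j})}{p}+\Ln{\E(B_l^2|\G_{l-1-j})-\E B_l^2}{p/2}\le C\delta j^{-d}.
\end{equation}

\emph{Decomposition.} Put $Z_l=B_l-\E(B_l|\G_{l-2})$ and
\[
G_u'=\sqrt{b/T}\sum_lZ_l,\qquad G_u''=\sqrt{b/T}\sum_l\E(B_l|\G_{l-2}).
\]
Lemma \ref{lem:mixingale} and \eqref{eq:block} give $\Ln{G_u''}{p}\le C\delta$. Next,
\[
Z_l^2+\E(Z_l^2|\G_{l-2})\le V_l:=2B_l^2+3\E(B_l^2|\G_{l-2}),\qquad\E V_l\le C.
\]
Let $\mathcal E_u=\{\sum_l(V_l-\E V_l)\le L\}$. By \eqref{eq:block}, Lemma \ref{lem:mixingale} applies to $V_l-\E V_l$ with $r=p/2$ and $c_l=C$. Markov's inequality then gives $\Prob(\mathcal E_u^c)\le C(b/T)^\nu$, where $\nu=\min\{p/4,p/2-1\}$. The $Z_l$ with odd $l$ are martingale differences, and so are those with even $l$. On $\mathcal E_u$ we have $\sum_lV_l\le CL$, so two applications of \eqref{eq:bt} prove the tail bound for $G_u'$.

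Finally, $1/\mu=1/\nu+1/(p(d-1/2))$. The choice $b=\lceil T(H/T)^{\mu/\nu}\rceil$ lies between $H$ and $T$ and gives $\delta^p+(b/T)^\nu\le C(H/T)^\mu$.
\end{proof}

\subsection{Proofs of the Main Results}\label{app:proofs}

\begin{proof}[Proof of Proposition \ref{prop:fail}]
For an internal node $u$, let $\bg$ equal $1$ at $u$, $-1$ at its $K$ children and zero elsewhere. Then $\bA\bg=\bs0$, so the right side of the first inequality in \eqref{eq:compat} vanishes.

Suppose that $u\in S_0$ and that $k$ of its children, each with $n$ leaves, are outside $S_0$. Then $|\bg_{S_0}|_*\ge kn+1$ and $|\bg_{S_0^c}|_*=kn+k\le2kn$. Suppose next that $S_0$ contains only leaves, that $k\ge1$ of them are children of $u$, and that $K\le5$. Then $|\bg_{S_0}|_*=2k$ and $|\bg_{S_0^c}|_*=K+1\le6k$. In both cases $\bg$ is in the cone and $|\bg_{S_0}|_*>0$, which forces $\rho=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
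Let $\bh=\hat\bb-\bb$. As in Koltchinskii et al. (2011), we start from the first-order condition. It states that $\bs g-\hat\bS(\hat\bb-\bb^0)$ is a subgradient of the penalty at $\hat\bb$. Therefore
\[
\bh^\top\hat\bS(\hat\bb-\bb^0)\le\bs g^\top\bh+\lambda_1\{\Omega(\bb)-\Omega(\hat\bb)\}+\lambda_2\{\|\bb\|_1-\|\hat\bb\|_1\}.
\]
Let $\bs f$ attain the minimum in $\mathcal J$. Splitting the coordinates according to the support of $\bb$ gives
\[
\bs f^\top\bh+\lambda_2\{\|\bb\|_1-\|\hat\bb\|_1\}\le2\lambda_2\sqrt{\|\bb\|_0}\,\|\bh\|_2\le2\lambda_1\sqrt s\,\|\bh\|_2.
\]
Write $\bh=\bA\bg$ as in Lemma \ref{lem:haar}. On $\mathcal J$, the Cauchy--Schwarz inequality gives
\begin{align*}
(\bs g-\bs f)^\top\bh&\le\frac{\lambda_1}{490}\sum_un_u^\theta|\gamma_u|+\sum_u\Big(|\bs g(u)-\bs f(u)|-\frac{\lambda_1n_u^\theta}{490}\Big)_+|\gamma_u|\\
&\le\frac{\lambda_1}{70}\Omega(\bh)+\lambda_1\sqrt s\,\|\bh\|_2.
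\end{align*}
Together with Lemma \ref{lem:decomp}, these bounds yield
\begin{equation}\label{eq:basic}
\bh^\top\hat\bS(\hat\bb-\bb^0)\le19\lambda_1\sqrt s\,\|\bh\|_2-\frac{\lambda_1}{70}\Omega(\bh).
\end{equation}
Twice the left side equals $\{\|\bX(\hat\bb-\bb^0)\|_2^2+\|\bX\bh\|_2^2-\|\bX(\bb-\bb^0)\|_2^2\}/T$. So \eqref{eq:oracle} holds with its last term replaced by
\[
38\lambda_1\sqrt s\,\|\bh\|_2-\frac{\lambda_1}{70}\Omega(\bh)-\bh^\top\hat\bS\bh.
\]
This is negative if $\bh\notin\mathcal K$. If $\bh\in\mathcal K$, then on $\mathcal C$ it is at most $\max_x\{38\lambda_1\sqrt s\,x-\kappa x^2/2\}=722\lambda_1^2s/\kappa$.

For $\bb=\bb^0$, the left side of \eqref{eq:basic} is $\bh^\top\hat\bS\bh\ge0$. Hence $\bh\in\mathcal K$ and $\kappa\|\bh\|_2^2/2\le19\lambda_1\sqrt s\,\|\bh\|_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prob}]
Let $C_0\ge980$, $t_u=C_0\ell n_u^{\theta-1/2}/490$ and $R=\sum_u(|G_u|-t_u)_+^2$. The choice $\bs f=\bs0$ shows that $\mathcal J\supseteq\{R\le C_0^2\ell^2s\}$.

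(i) The claim is trivial if $H>T$, so let $H\le T$. We have $\ell\ge1$ and
\[
t_u\ge t:=\frac{C_0}{490}\sqrt{\ln(eN/(\eta s))}\ge2.
\]
It follows that $(|G_u|-t_u)_+^2\le2(|G_u'|-t/2)_+^2+2|G_u''|^p$. Let $\mathcal E=\bigcap_u\mathcal E_u$. By Lemma \ref{lem:conc}, $\Prob(\mathcal E^c)\le CN(H/T)^\mu$. Integrating the tail bound of that lemma gives, for large $C_0$,
\[
\E[R\,1_{\mathcal E}]\le CNe^{-t^2/C}+CN(H/T)^\mu\le C\eta s+CN(H/T)^\mu,
\]
where $C$ does not depend on $C_0$. Markov's inequality proves the claim once $C_0^2\ge C$.

(ii) Since $(|G_u|-t_u)_+^2\le\min\{G_u^2,t_u^{2-p}|G_u|^p\}$, Lemma \ref{lem:conc} gives $\E R\le C\Psi(\ell)\le C\eta s\ell^2$. Apply Markov's inequality again.

(iii) Let $\bh\in\mathcal K$ with $\|\bh\|_2=1$. Take $\bg$ from Lemma \ref{lem:haar} and put $b_u=\sqrt{n_u}\gamma_u$, so that $\|\bs b\|_2=1$. We claim that $\|\bs b\|_1\le C\sqrt{\bar s}$. Lemma \ref{lem:haar} gives $\|\bs b\|_1\le CP^{1/2-\theta}\sqrt s$, so it remains to show $\|\bs b\|_1\le C(sN)^{1/4}$ for $\theta=0$. For $n>0$, summing $1/n_u$ along the path from each leaf to its root gives
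\begin{equation}\label{eq:count}
\#\{u:n_u>n\}\le2N/n.
\end{equation}
Splitting the nodes at size $n$ yields $\|\bs b\|_1\le C\sqrt{ns}+\sqrt{2N/n}$. The choice $n=\sqrt{N/s}$ proves the claim.

Let $E_{uv}=T^{-1}\sum_t(U_{u,t}U_{v,t}-\E U_{u,t}U_{v,t})$, so that $\bh^\top(\hat\bS-\bS)\bh=\bs b^\top\bs E\bs b$. Let $\bs W_u$ be the array whose $(t,\tau)$ entry is the coefficient $w_{mt-\tau}$ of node $u$. By \eqref{eq:w}, its absolute row and column sums, and hence its operator norm, are at most $C\sqrt{n_u}$. Also $\|\bs W_u\|_2\le C\sqrt T$. The centered quadratic form $TE_{uv}$ has the coefficient array $\bs W_u^\top\bs W_v$, so Lemma \ref{lem:quad} gives
\[
\Ln{E_{uv}}{p}\le C\sqrt{\min(n_u,n_v)/T}\le C(n_un_v)^{1/4}/\sqrt T.
\]
For $2\le r\le p$, it follows that $(\E\|\bs E\|_r^2)^{1/2}\le(\E\|\bs E\|_r^r)^{1/r}\le CT^{-1/2}(\sum_un_u^{r/4})^{2/r}$. By H\"older's inequality and interpolation,
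\[
|\bs b^\top\bs E\bs b|\le\|\bs E\|_r\|\bs b\|_{r/(r-1)}^2\le\|\bs E\|_r\|\bs b\|_1^{2-4/r}\le C\bar s^{\,1-2/r}\|\bs E\|_r.
\]
The right side does not depend on $\bh$, and it exceeds $\kappa/2$ on $\mathcal C^c$. Chebyshev's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
Theorem \ref{thm:prob}(iii) gives $\Prob(\mathcal C)\to1$. On $\mathcal J\cap\mathcal C$, Theorem \ref{thm:oracle} with $\bb=\bb^0$ bounds all three terms by $Cs\ell^2/T$. For (i), use Theorem \ref{thm:prob}(i) with the smallest permitted $\ell$. For (ii), we have $\Psi(\ell)\le CN\ell^{2-p}$, so Theorem \ref{thm:prob}(ii) applies with $\ell^p=CN/(\eta s)$.

For (iii), the nodes with $n_u>\ell^2$ contribute at most $2N/\ell^2$ to $\Psi(\ell)$, by \eqref{eq:count}. Spread the term of each remaining node evenly over its leaves. Each leaf then receives $\ell^{2-p}\sum n_u^{(p-4)/2}$, where the sum is over the nodes on its path with $n_u\le\ell^2$. As $p>4$ and sizes double, this is at most $C\ell^{-2}$. Thus $\Psi(\ell)\le CN/\ell^2$, and Theorem \ref{thm:prob}(ii) applies with $\ell^4=CN/(\eta s)$.
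\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(i) This is the standard argument for sparse regression. By Lemma 4.10 of Massart (2007), for $s\le N/4$ there are at least $\exp\{0.23s\ln(N/s)\}$ vectors in $\{0,1\}^N$ with $s$ ones each and pairwise Hamming distances above $s/2$. Multiply them by $a$, where $a^2=\ln(N/s)/(20T)$. The resulting vectors lie in $\mathcal B(s)$ and are more than $a\sqrt{s/2}$ apart. For two of them, the Kullback--Leibler divergence between the laws of $(\bX,\bs y)$ is $T\|\bb-\bb'\|_2^2/2\le s\ln(N/s)/20$. Since $s\ln(N/s)\to\infty$, Fano's inequality shows that for large $N$ the error is at least $a\sqrt{s/8}$ with probability at least $1/2$ at one of these vectors.

(ii) Choose $J=s-1$ different pairs $(j,j')$ of sibling leaves, and let $\bs e_j$ denote the coordinate vectors. With sums over these pairs, put
\[
\bb^0=N^{-1/2}\Big(\bs1+\sum\bs e_j\Big),\qquad\bs v=(2J)^{-1/2}\sum(\bs e_j-\bs e_{j'}).
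\]
Then $\bb^0\in\mathcal B(s)$ and $\|\bb^0\|_2\le2$. Let $k$ be the power of two in $(\sqrt{JN}/8,\sqrt{JN}/4]$, so that $k\to\infty$ and $N/k\ge2$. For each of the $k$ nodes with $N/k$ leaves, form the unit vector $\sqrt{k/N}(\ba_{u'}-\ba_{u''})$ from its children $u'$ and $u''$. Let $\bs Q$ project onto the span of these orthonormal vectors. Note that $\bs v^\top\bs1=0$ and $\bs Q\bs1=\bs0$.

Lemma \ref{lem:quad} gives $\E\|\hat\bS-\bs I\|_2^2\le CN^2/T\to0$. With probability tending to one, the eigenvalues of $\hat\bS$ therefore lie in $[1/2,2]$, which proves the first inequality of the claim. Given such an $\bX$, we have $\sqrt T\bs g\sim\mathcal N(\bs0,\hat\bS)$. So $\sqrt T\bs v^\top\bs g$ has variance at most $2$, and $T\|\bs Q\bs g\|_2^2$ stochastically dominates $\chi_k^2/2$. Hence, with probability tending to one,
\begin{equation}\label{eq:event}
\|\bs Q\bs g\|_2-|\bs v^\top\bs g|\ge\tfrac12\sqrt{k/T}.
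\end{equation}
These events do not involve the tuning parameters, and we work on them from now on.

Fix $\lambda_1,\lambda_2\ge0$ and a solution $\hat\bb$, and put $\bh=\hat\bb-\bb^0$. If $\|\bh\|_\infty\ge1/(2\sqrt N)$, then $\|\bh\|_2^2\ge1/(4N)$, and the claim holds for large $T$ because $N^2=o(T)$. Otherwise all entries of $\hat\bb$ are positive, and $\hat\beta_j>\hat\beta_{j'}$ for every chosen pair. The first-order condition reads
\begin{equation}\label{eq:kkt}
\bs g-\hat\bS\bh=\lambda_1\bz+\lambda_2\bs1,\qquad\bz\in\partial\Omega(\hat\bb).
\end{equation}
Let $\bg$ attain the minimum that defines $\Omega(\hat\bb)$. Then $|\bz(u)|\le1$ for all $u$, and $\bz(u)=\operatorname{sign}(\gamma_u)$ if $\gamma_u\ne0$. For a chosen pair, $\gamma_j-\gamma_{j'}=\hat\beta_j-\hat\beta_{j'}>0$, so $z_j=1$ or $z_{j'}=-1$. The constraint at their parent is $|z_j+z_{j'}|\le1$, so in either case $z_j-z_{j'}\ge1$. Thus $\bs v^\top\bz\ge\sqrt{J/2}$, and \eqref{eq:kkt} gives
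\[
\lambda_1\sqrt{J/2}\le|\bs v^\top\bs g|+2\|\bh\|_2.
\]
On the other hand, $|\bz(u)|\le1$ implies $\|\bs Q\bz\|_2\le2k/\sqrt N\le\sqrt{J/2}$. Applying $\bs Q$ to \eqref{eq:kkt} gives
\[
\|\bs Q\bs g\|_2\le\lambda_1\sqrt{J/2}+2\|\bh\|_2\le|\bs v^\top\bs g|+4\|\bh\|_2.
\]
With \eqref{eq:event}, we conclude that $\|\bh\|_2^2\ge k/(64T)\ge\sqrt{JN}/(512T)$.
\end{proof}

\end{document}
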